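# The Regret Region of Decentralized Multi-Agent Bandits with Biased Observations and Convex Selection Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge servers that share sensors may observe data rates with different biases, and each may have its own requirement on the mix of sensors it selects. One server may then depend on samples that another has no reason to collect. We characterize the attainable vectors of per-server worst-case regrets for $M$ servers, $K$ sensors, arbitrary closed convex selection constraints, and any known closed symmetric convex set of biases. For i.i.d. rates, one geometric inequality is necessary up to an absolute constant. It is sufficient up to a factor $O(K^{3/2})$ and an additive gossip term. Together with a full-information condition, it also governs rates chosen by an oblivious adversary, up to factors polynomial in $K$, $\log T$ and the gossip time, where $T$ is the horizon. We then consider fixed systems with i.i.d. rates and zero-average biases, in which every server has some freedom and can use every sensor. For polytopes, a directed graph on the servers determines the whole region up to constants. If one server is unconstrained, per-sensor minimum fractions are the only linear constraints that allow $O(\sqrt T)$ regret for all servers, and all others give $\Theta(T^{2/3})$. For semialgebraic constraints, the possible minimax exponents are exactly the rationals in $[1/2,2/3]$.**

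***Index Terms*—Multi-agent bandit learning, biased observations, data heterogeneity, minimax regret.**

## I. Introduction

In intelligent Internet of Things systems, edge servers collect training data from sensors over channels of unknown quality. A server wants a high data rate and also a representative dataset. Leng *et al.* [1] modeled this task as a multi-agent bandit problem. Their servers see biased rates whose network average is the true rate, as in federated bandits [2], [3]. Each server must also give each sensor a minimum selection fraction, as in fair bandits [4]. Their scheme, DESMA, combines gossip, upper confidence bounds and virtual queues, with a reported time-averaged regret of $O(1/V+\sqrt{MK\log T/T})$ for a tunable $V$.

The concern behind [1] is that biased learning and constrained control may obstruct each other. Per-sensor fractions, however, are only one way to ask for representative data. A server may need a share of a data class held by several sensors, or a bound on its distance from a target mix. We ask what regrets the servers can jointly guarantee under such requirements.

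Three difficulties arise. First, removing the bias from a sensor's rate can require samples from every server. Second, servers with different constraints disagree on which sensors matter. Third, the server that pays for a sample need not be the one that benefits, so the answer is a region of regret vectors.

Earlier work treats parts of this problem. Federated bandits with a common best arm admit square-root regret, even against an adversary [2], [5]. So does a single learner confined to a set of distributions [6]. Agents sample on behalf of others in [7], without selection constraints. The division of exploration costs is studied in [8], [9] for unbiased groups restricted to subsets of arms.

The closest general theory is partial monitoring. Finite games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, up to logarithms [10], [11]. Curvature can restore $\sqrt T$ [11], and infinite games can have other exponents [12]. Decision-estimation coefficients bound stochastic and adversarial regret up to complexity factors [13], [14]. These results concern one scalar objective. They anticipate the two rates that we find for polytopes, but they do not describe the trade-off among servers or identify the harmless constraints.

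Our contributions are as follows.

- **Problem Formulation:** We extend [1] to convex selection constraints and convex bias sets, and express attainability through one inequality between *supply* and *demand* (Sections II and III).
- **Algorithm Design:** We propose *Slice-based Association with Budgeted ExploRation* (SABER). A server running it needs neither the constraints nor the regret targets of its peers (Section III).
- **Theoretical Analysis:** We characterize the regret region for i.i.d. rates, up to a factor depending only on $K$ and an additive gossip term. With larger factors, we extend the characterization to time-varying rates (Section IV-A).
- **Structural Results:** For fixed nondegenerate systems with the bias model of [1], we find the region for all polytopes. We show that only constraints of the form used in [1], among linear ones, coexist with an unconstrained server at the square-root rate. We also find all exponents for semialgebraic constraints (Sections IV-B and IV-C).

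## II. System Model and Problem Formulation

### A. Basic Model

There are $M\ge2$ servers, $K\ge2$ sensors and $T\ge2$ slots. Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\operatorname{osc}(\mu)\triangleq\max_k\mu_k-\min_k\mu_k$. The letter $C$ denotes an absolute constant unless stated otherwise.

### B. Association Decisions

In slot $t$, each server $m$ chooses $x_m(t)\in\Delta$ and independently draws a sensor $a_m(t)$ from it. Sensor $k$ has true mean rate $\mu_k(t)\in[0,1]$. If server $m$ selects $k$, it observes $U_{m,k}(t)\in[0,1]$, whose mean is $\mu_{m,k}(t)$. Observations are independent across servers and slots.

The biases satisfy
$$\big(\mu_{m,k}(t)-\mu_k(t)\big)_{m=1}^M\in\mathcal B\qquad\text{for all }k,t,$$
where $\mathcal B=-\mathcal B\subseteq\mathbb R^M$ is known, nonempty, closed and convex. The model of [1] is $\mathcal B_0\triangleq\{b:\sum_mb_m=0\}$.

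An *environment* fixes all these means and distributions in advance. It is *stationary* if they do not depend on $t$.

### C. Pairwise Communication Setting

At the end of each slot, one uniformly random edge $(i,j)$ of a connected graph is activated, and its endpoints exchange the recent reports they hold. Let $\lambda_2$ be the second largest eigenvalue of $W\triangleq\mathbb E[I-\frac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top]$. The *gossip time*, which the servers know, is
$$\tau\triangleq\big\lceil \log(M^3T^2)/(1-\lambda_2)\big\rceil .$$

### D. Selection Constraints

Server $m$ has a nonempty closed convex set $P_m\subseteq\Delta$. A scheme is *feasible* if $\bar x_m\triangleq\frac1T\sum_tx_m(t)\in P_m$ almost surely for every $m$. The constraints of [1], with zero fractions allowed, correspond to
$$P_m=\{x\in\Delta:x_k\ge c_{m,k}\text{ for all }k\}.\tag{1}$$
Let $D_m$ be the $\ell_\infty$-diameter of $P_m$, and let $\gamma\triangleq\min_{m,k}\max_{x\in P_m}x_k$.

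### E. Problem Formulation

The cumulative regret of server $m$ is
$$\mathrm{Reg}_m\triangleq\max_{z\in P_m}\sum_{t=0}^{T-1}\mathbb E\langle\mu(t),z-x_m(t)\rangle .$$
A scheme *attains* the budget vector $\epsilon=(\epsilon_1,\dots,\epsilon_M)$ on a class of environments if $\mathrm{Reg}_m\le T\epsilon_m$ for every server and every environment in the class. The *regret region* is the set of budgets attained by feasible schemes.

## III. Algorithm Design

### A. Problem Reformulation

For $\mu\in\mathbb R^K$ and $h\ge0$, define the gap and the *slice* of near-optimal choices by
$$g_m(\mu,x)\triangleq\max_{z\in P_m}\langle\mu,z-x\rangle,\qquad S_m(\mu,h)\triangleq\{x\in P_m:g_m(\mu,x)\le h\}.$$
The *supply* and the *demand* of server $m$ for sensor $k$ are
$$u_{m,k}(\mu,h)\triangleq\max_{x\in S_m(\mu,h)}x_k,\qquad w_{m,k}(\mu,h)\triangleq\max_{x,z\in S_m(\mu,h)}(x_k-z_k).$$
Supply is how often the server can sample $k$ while losing at most $h$ per slot. Demand is how strongly its choice among near-optimal mixes depends on $\mu_k$.

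Next, let
$$\mathcal D\triangleq\{(d,\delta)\in[-1,1]\times[-1,1]^M:\delta-d\mathbf 1\in\mathcal B\}.$$
The *resolution* of a vector $n\in[0,\infty)^M$ of sample sizes is
$$\omega(n)\triangleq\max\Big\{d:(d,\delta)\in\mathcal D,\ \sum_mn_m\delta_m^2\le1\Big\}\in(0,1].$$
This is a modulus of continuity in the sense of Donoho [15]. It measures the largest change in a true rate that the samples cannot reliably detect. For $\mathcal B_0$ and all $n_m\ge1$, it equals $\frac1M(\sum_m1/n_m)^{1/2}$.

***Definition* 1.** A positive vector $\epsilon$ is *balanced* if, for all $\mu\in[0,1]^K$, all servers $j$ and all sensors $k$,
$$w_{j,k}(\mu,\epsilon_j)\cdot\omega\Big(\big(T\,u_{m,k}(\mu,\epsilon_m)\big)_{m=1}^M\Big)\le\epsilon_j.\tag{2}$$

### B. Online Learning under Biased Observations

We use linear estimators, following [15]. Given $n$, let $(d^*,\delta^*)$ be the least-norm maximizer of $d-\frac{\omega(n)}2\sum_mn_m\delta_m^2$ over $\mathcal D$. Define the weights and the centered observations by
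$$\alpha_m(n)\triangleq\omega(n)\delta_m^*,\qquad O_{m,k}(t)\triangleq\mathbb 1\{a_m(t)=k\}\big(U_{m,k}(t)-\tfrac12\big).$$
Servers report their selection distributions and centered observations, and relay the reports of others. If a report is missing when needed, the server uses a fixed point of $P_m$ from then on.

### C. Online Control for Stationary Rates

The first variant uses phased elimination [16]. Each server samples every sensor nearly as often as its remaining choices allow, whether or not it needs those samples itself.

**Algorithm 1** SABER-E at server $m$

**Initialize** $A_m\leftarrow P_m$.

**for** $r=\lceil\log_2T\rceil,\dots,1,0$, until the horizon ends, **do**

1. Set $\Lambda_r\leftarrow2^{r+1}K^{3/2}$ and $L_r\leftarrow\lceil3^{-r}T\rceil$.
2. For each $k$, find a point of $A_m$ with the largest $k$th coordinate. Let $x_m$ be the average of these $K$ points.
3. Use $x_m$ for $L_r$ slots. Report $x_m$ and the sums $\sum_tO_{m,k}(t)$ over these slots. Use $x_m$ for $\tau$ more slots.
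4. For each $k$, set $n^k\leftarrow(L_rx_{i,k})_{i=1}^M$ and $\hat\mu_k\leftarrow\frac12+\sum_i\alpha_i(n^k)\sum_tO_{i,k}(t)$.
5. Replace $A_m$ by $A_m\cap S_m(\hat\mu,2\Lambda_r\epsilon_m)$, unless this set is empty.

### D. Online Control for Time-Varying Rates

The second variant uses continuous exponential weights [17], with a common score and a separate temperature for each server. The score is slowly discounted. This creates a negative regret term that cancels the estimation bias, as increasing learning rates do in [18].

**Algorithm 2** SABER-G at server $m$, for immediate delivery of reports

**Initialize** $y\leftarrow0\in\mathbb R^K$, $\kappa\leftarrow1/(6K)$, $\eta\leftarrow1/(36K^{5/2})$.

**for** $t=0,\dots,T-1$ **do**

1. Let $x_m(t)$ be the mean of the density on $P_m$ proportional to $\exp(\langle y,x\rangle/\epsilon_m)$. Use it, and report it together with $(O_{m,k}(t))_k$.
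2. For each $k$, set $n^k\leftarrow(Tx_{i,k}(t))_{i=1}^M$ and $\sigma_k\leftarrow\omega(n^k)+T^{-1/2}$.
3. Let $Y_k$ be $T\sum_i\alpha_i(n^k)O_{i,k}(t)$, clipped to $[-T\sigma_k,T\sigma_k]$.
4. Set $y'\leftarrow(1-\kappa/T)y+\eta Y/T$.
5. If $\|y'\|_\infty\le1/2$, set $y\leftarrow y'$. Otherwise reset $y\leftarrow0$.

Under pairwise communication, SABER-G runs $\tau$ copies of Algorithm 2 in rotation, as in [19]. Each copy has horizon $T'=\lceil T/\tau\rceil$ and budgets $\epsilon\sqrt{T/T'}$. Both variants have $x_m(t)\in P_m$ in every slot, so both are feasible.

## IV. Theoretical Analysis

All proofs are in the Appendix.

### A. The Regret Region

***Theorem* 1.** Suppose that a feasible scheme, even a centralized one, attains $\epsilon\in(0,1]^M$ on stationary environments. Then $200\epsilon$ is balanced. This remains true if feasibility is relaxed to $\mathbb E\operatorname{dist}_1(\bar x_m,P_m)\le\gamma\epsilon_m$ for all $m$. If the scheme attains $\epsilon$ on all environments, then also $\epsilon_m\ge D_m/(6\sqrt T)$ for all $m$.

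***Theorem* 2.** Let $\epsilon$ be balanced, with $\epsilon_m\ge1/T$ for all $m$. In every stationary environment, SABER-E gives every server
$$\mathrm{Reg}_m\le CK^{3/2}\,T\epsilon_m+C\tau\log T .$$

***Theorem* 3.** Let $\epsilon$ be balanced, with $\epsilon_m\ge\max\{1/T,D_m/\sqrt T\}$ for all $m$. In every environment, SABER-G gives every server
$$\mathrm{Reg}_m\le CK^{7/2}\sqrt\tau\,\log(T)\,T\epsilon_m .$$

***Remark* 1.** The factor between Theorems 1 and 2 does not depend on $M$, $T$, $\mathcal B$, the graph or the constraint sets. The relaxed form of Theorem 1 covers schemes that permit small constraint violations, as virtual-queue methods do.

### B. Linear Constraints

For the rest of this section, fix the graph and the sets $P_m$, and let $T\to\infty$. We call the system *regular* if $\mathcal B=\mathcal B_0$, $\gamma>0$ and every $D_m>0$. Asymptotic constants may depend on the system.

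Targets $1\le R_m(T)\le T$ are *achievable* if feasible schemes give $\mathrm{Reg}_m=O(R_m(T))$ for all $m$, uniformly over stationary environments. Let $R^*(T)$ be the minimax value of $\max_m\mathrm{Reg}_m$ over stationary environments. Define
$$\Gamma(\epsilon)\triangleq\sup_{\mu\in[0,1]^K}\ \max_{m,j,k}\ \frac{w_{j,k}(\mu,\epsilon_j)^2}{\epsilon_j^2\,u_{m,k}(\mu,\epsilon_m)}.\tag{3}$$

***Corollary* 1.** In a regular system, $R$ is achievable if and only if $\Gamma(R/T)=O(T)$. In that case, regrets $O(R_m\log^{3/2}T)$ can be guaranteed over all environments.

We say that $m$ *starves* $j$, written $m\to j$, if $u_{m,k}(\mu,0)=0<w_{j,k}(\mu,0)$ for some $\mu$ and $k$. At such rates, server $j$ is undecided about a sensor that no optimal choice of server $m$ uses.

***Theorem* 4.** In a regular system of polytopes, $R$ is achievable if and only if
$$R_j=\Omega(\sqrt T)\ \text{ for all }j,\qquad R_mR_j^2=\Omega(T^2)\ \text{ whenever }m\to j .$$
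In particular, $R^*(T)=\Theta(\sqrt T)$ if no server starves another, and $R^*(T)=\Theta(T^{2/3})$ otherwise.

***Theorem* 5.** Consider a regular system of polytopes with $P_1=\Delta$. Then $R^*(T)=\Theta(\sqrt T)$ if every $P_m$ has the form (1), and $R^*(T)=\Theta(T^{2/3})$ otherwise.

***Remark* 2.** Suppose that $m\to j$. Square-root regret for $m$ forces $\Omega(T^{3/4})$ on $j$, and square-root regret for $j$ forces linear regret on $m$. A server with positive minimum fractions on all sensors starves nobody. This is why the obstruction does not appear in [1].

### C. Curved Constraints

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

***Theorem* 6.** In a regular system of semialgebraic convex sets, $R^*(T)=\Theta(T^a)$ for a rational $a\in[1/2,2/3]$. Every rational in this interval occurs, already with $M=2$ and $K=3$.

## V. A Worked Example

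Let $K=3$ and let $M$ be even. Half of the servers are unconstrained. The others need a class held by sensors 2 and 3, and require $x_2+x_3\ge1/2$. Let $\mathcal B=\mathcal B_0\cap[-\beta,\beta]^M$ with $0\le\beta\le1$. Up to absolute constants and an additive $O(\tau\log T)$, the stationary minimax regret of the worst server is
$$\sqrt{T/M}+\min\{\beta T,\ T^{2/3}M^{-1/3}\}.$$
Thus a bias of order $(MT)^{-1/3}$ already does all the harm that bias can do. By Theorems 1 and 2, it suffices to find the smallest balanced common budget $h$.

**Upper bound.** Cauchy–Schwarz gives $\omega(n)\le(M\min_mn_m)^{-1/2}$, and every supply is at least $\min\{1,h\}/2$. Hence $h=(2/(MT))^{1/3}$ is balanced. Using only the $M/2$ servers of the same type as $j$ gives $\omega\le\beta+(MTu_{j,k}/2)^{-1/2}$. Since $w_{j,k}\le u_{j,k}\le1$, the budget $h=\beta+(2/(MT))^{1/2}$ is also balanced.

**Lower bound.** Take $\mu=(1,0,0)$ and $k=2$. Constrained servers have demand at least $1/2$, so balance requires $h\ge\omega/2$. The choice $\delta=d\mathbf 1$ gives $\omega\ge(MT)^{-1/2}$. Unconstrained servers have supply at most $h$. Setting $\delta_m=s\triangleq\min\{\beta,(MTh)^{-1/2}\}$ on them and zero elsewhere gives $\omega\ge s/2$. Together these bounds give the claimed order.

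## VI. Conclusion

One inequality between supply and demand describes the regret region of decentralized bandits with biased observations and convex selection constraints, within the factors in Theorems 1–3. It shows when learning and control obstruct each other and how the resulting cost can be divided. We have not determined the best dependence on $K$, or the best dependence on $\tau$ and $\log T$ for time-varying rates.

## Appendix

### A. Preliminary Lemmas

***Lemma* 1.** Let $h>0$ and $s\ge1$. In (a) and (b) the server index is omitted.

(a) $u_k(\mu,sh)\le s\,u_k(\mu,h)$ and $w_k(\mu,sh)\le s\,w_k(\mu,h)$. Moreover, $u_k(\mu,h)\ge\gamma\min\{1,h/\operatorname{osc}(\mu)\}$.

(b) For $x,z\in P$, we have $|x_k-z_k|\le w_k(\mu,h)\max\{1,g(\mu,x)/h,g(\mu,z)/h\}$.

(c) Let $\epsilon$ be balanced, $\mu\in[0,1]^K$ and $0<\vartheta\le1$. If $n_m\ge\vartheta Tu_{m,k}(\mu,s\epsilon_m)$ for all $m$, then $w_{j,k}(\mu,s\epsilon_j)\,\omega(n)\le\epsilon_j/\sqrt\vartheta$ for all $j$.

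*Proof.* Contracting $S(\mu,sh)$ by the factor $1/s$ toward a maximizer maps it into $S(\mu,h)$. Together with $S(\mu,\operatorname{osc}(\mu))=P$, this proves (a), and (b) follows.

For (c), note that $S_m(\mu,s\epsilon_m)=S_m(\mu/s,\epsilon_m)$, and apply (2) at $\mu/s$. The function $\omega$ is nonincreasing. Scaling $(d,\delta)$ by $\sqrt\vartheta$ shows that $\omega(\vartheta n')\le\omega(n')/\sqrt\vartheta$ for every $n'$. ∎

***Lemma* 2.** Write $\omega=\omega(n)$ and $\alpha_m=\alpha_m(n)$. Then $|\alpha_m|\le\omega$ and $\sum_mn_m\alpha_m^2\le\omega^2$. For all means allowed by the model,
$$\Big|\sum_mn_m\alpha_m\big(\mu_{m,k}-\tfrac12\big)-\big(\mu_k-\tfrac12\big)\Big|\le\omega .$$

*Proof.* Let $\zeta^2=\sum_mn_m(\delta^*_m)^2$. Scaling $(d^*,\delta^*)$ gives $d^*\le\omega\max\{1,\zeta\}$. First-order optimality gives
$$d-\sum_mn_m\alpha_m\delta_m\le d^*-\omega\zeta^2\qquad\text{for all }(d,\delta)\in\mathcal D .$$
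At the origin this yields $\zeta^2\le\max\{1,\zeta\}$, so $\zeta\le1$ and $d^*\le\omega$. The claims follow because $|\delta_m^*|\le1$, and because $\mathcal D$ is symmetric and contains $(\mu_k-\frac12,(\mu_{m,k}-\frac12)_m)$. ∎

***Lemma* 3.** With probability at least $1-1/T$, every report reaches every server within $\tau$ exchanges.

*Proof.* We use the averaging estimate of [20]. Apply pairwise averaging to $\mathbf e_m$ along the activated edges. Each step is an orthogonal projection with mean $W$. After $\tau$ steps, the expected squared distance from $\mathbf 1/M$ is therefore at most $\lambda_2^\tau$.

A server not reached from $m$ still holds zero, which makes this squared distance at least $M^{-2}$. Markov's inequality and a union bound over sources and slots bound the failure probability by $M^3T\lambda_2^\tau\le1/T$. ∎

We may therefore analyze both schemes as if all reports arrived on time. This changes each regret by at most one.

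### B. Proof of Theorem 1

We prove the relaxed version. Let $\tilde x_m$ be an $\ell_1$-nearest point of $P_m$ to $\bar x_m$, and put $h_m=2\epsilon_m$. In every stationary environment, the expected gap of $\tilde x_m$ is at most $h_m$.

Fix $\mu\in[0,1]^K$, $j$ and $k$. Take unbiased Bernoulli observations with means $\nu=\frac12\mathbf 1+\mu/100$. Then $S_m(\nu,h_m)=S_m(\mu,200\epsilon_m)$. Put $n_m=Tu_{m,k}(\nu,h_m)$. Since $\mathbb E_\nu\tilde x_m\in S_m(\nu,h_m)$, the expected number of times that $m$ selects $k$ is at most
$$n_m+T\gamma\epsilon_m\le2n_m,$$
where we used Lemma 1(a).

Let $(d,\delta)$ attain $\omega(n)$. Define two Bernoulli environments that differ from $\nu$ only at sensor $k$. Their true means are $\nu^\pm=\nu\pm\frac d8\mathbf e_k$, and their observed means at $k$ are $\nu_k\pm\delta_m/8$. Their biases lie in $\mathcal B$, and the observed means lie in $[0.375,0.635]$.

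We use the chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The divergence of the interaction law under $\nu$ from either alternative is at most
$$\sum_m\frac{2n_m\delta_m^2}{64\cdot0.23}<\frac17 .$$
By Pinsker's inequality, both total variation distances are below $0.27$.

By Markov's inequality, each event $\{g_j(\nu^\pm,\tilde x_j)>5h_j\}$ has probability at most $0.2$ in its own environment, and hence at most $0.47$ under $\nu$. So some $x\in P_j$ has gap at most $5h_j$ for both $\nu^+$ and $\nu^-$. For every $z\in S_j(\nu,h_j)$,
$$\pm\tfrac d8(z_k-x_k)=\langle\nu^\pm,z-x\rangle+\langle\nu,x-z\rangle\le6h_j .$$
Thus $d\,w_{j,k}(\nu,h_j)\le96h_j\le200\epsilon_j$, which is (2) for $200\epsilon$.

For the last claim, choose a coordinate $k$ whose range on $P_m$ is $D_m$. Let $\mu_k(t)=(1+\xi_t)/2$ with independent random signs $\xi_t$. Let all other rates be $1/2$, with no bias. Every scheme earns $T/2$ in expectation, so its average regret is $\frac{D_m}4\mathbb E|\sum_t\xi_t|$. Khintchine's inequality bounds this below by $\frac{D_m}4\sqrt{T/2}\ge D_m\sqrt T/6$. ∎

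### C. Proof of Theorem 2

*Step 1: Stability of slices.* We claim that
$$\sum_k|\hat\mu_k-\mu_k|\,w_{j,k}(\mu,h)\le\frac h2\quad\Longrightarrow\quad S_j(\mu,h)\subseteq S_j(\hat\mu,2h)\subseteq S_j(\mu,4h).\tag{4}$$
Let $x^*$ be optimal for $\mu$, and write $g$ and $\hat g$ for the gaps under $\mu$ and $\hat\mu$. By Lemma 1(b),
$$|\langle\hat\mu-\mu,x-x^*\rangle|\le\tfrac12\max\{h,g(x)\}\qquad\text{for all }x\in P_j .$$
It follows that $\hat g(x^*)\le h/2$. If $g(x)\le h$, then $\hat g(x)\le h/2+h+h/2=2h$. If $g(x)>h$, then $\hat g(x)\ge\langle\hat\mu,x^*-x\rangle\ge g(x)/2$. This proves (4).

*Step 2: One phase.* Call phase $r$ *sound* if, at its start,
$$S_m(\mu,\Lambda_r\epsilon_m)\subseteq A_m\subseteq S_m(\mu,8\Lambda_r\epsilon_m)\qquad\text{for all }m.$$
The first phase is sound, since $\Lambda_r\epsilon_m\ge1$ there. Condition on the history before a sound phase, and put $\omega_k=\omega(n^k)$. Since $x_{m,k}\ge u_{m,k}(\mu,\Lambda_r\epsilon_m)/K$, Lemma 1(c) gives
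$$w_{j,k}(\mu,\Lambda_r\epsilon_j)\,\omega_k\le\epsilon_j\sqrt{3^rK}.\tag{5}$$

For fixed $k$, the variables $\alpha_i(n^k)O_{i,k}(t)/\omega_k$ are independent. By Lemma 2, they lie in $[-\frac12,\frac12]$ and their second moments sum to at most $1/4$. The bias of $\hat\mu_k$ is at most $\omega_k$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E\exp(|\hat\mu_k-\mu_k|/\omega_k)\le2e^{5/4}<7 .$$
By convexity, $Z\triangleq\frac1K\sum_k|\hat\mu_k-\mu_k|/\omega_k$ also satisfies $\mathbb Ee^Z<7$.

If $Z\le(4/3)^{r/2}$, then (5) implies the hypothesis of (4) with $h=\Lambda_r\epsilon_j$, for all $j$ at once. The next phase is then sound. So soundness is first lost after phase $r$ with probability at most $7\exp(-(4/3)^{r/2})$.

*Step 3: Summation.* The sets $A_m$ only shrink. From the start of a sound phase $r$ onward, every slot therefore costs server $m$ at most $\min\{1,8\Lambda_r\epsilon_m\}$. Hence
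$$\mathrm{Reg}_m\le 8T\epsilon_m\sum_{r\ge0}\Lambda_r\Big(3^{-r}+7e^{-(4/3)^{r/2}}\Big)+(\tau+1)(\lceil\log_2T\rceil+1)+1 .$$
The series is at most $CK^{3/2}$. ∎

### D. Proof of Theorem 3

Integrals over a convex set $P\subseteq\Delta$ are taken with respect to its uniform probability measure. Its dimension is $\ell\le K-1$.

***Lemma* 4.** Let $F(\theta)=\log\int_Pe^{\langle\theta,v\rangle}dv$. Let $X$ have density proportional to $e^{\langle\theta,v\rangle}$, and write $x=\mathbb EX$ and $g=g(\theta,\cdot)$. Then:

(a) $F(\theta)\ge\max_{v\in P}\langle\theta,v\rangle-1-K\log(1+\operatorname{osc}(\theta))$.

(b) $\mathbb Ee^{sg(X)}\le(1-s)^{-\ell}$ for $0\le s<1$, and $g(x)\le K-1$.

(c) $x_k\ge u_k(\theta,1)/(5K)$ for every $k$.

*Proof.* Contracting $P$ by a factor $c$ toward a maximizer multiplies volumes by $c^\ell$ and gaps by $c$. The choice $c=1/(1+\operatorname{osc}(\theta))$ proves (a). The choice $c=1-s$ gives $\int e^{-g}\ge(1-s)^\ell\int e^{-(1-s)g}$, which is the first part of (b). Since $g$ is affine, Jensen's inequality and $s\to0$ give the second part.

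For (c), take $z\in S(\theta,1)$ and put $P'=z/K+(1-1/K)P$. A change of variables gives
$$\Pr(X\in P')\ge(1-1/K)^\ell e^{-1/K}\ge e^{-3/2}>1/5 .$$
Every point of $P'$ has $k$th coordinate at least $z_k/K$. ∎

We first analyze Algorithm 2 with immediate delivery, for any horizon $T\ge1$. Fix a server $j$ and a comparator $z\in P_j$. In a given slot, put $\theta=y/\epsilon_j$ and use the notation of Lemma 4 for $P_j$, so that $x=x_j(t)$. Let $\mathbb E_t$ denote expectation given the past.

*Step 1: The estimates.* Before clipping, Lemma 2 shows that $Y_k$ has variance at most $T\omega(n^k)^2/4$ and mean within $\omega(n^k)$ of $\mu_k(t)-\frac12$. Its second moment is thus at most $4T\sigma_k^2$. Since $(|v|-c)_+\le v^2/(4c)$, clipping moves the mean by at most $\sigma_k$. Therefore
$$|Y_k|\le T\sigma_k,\qquad\mathbb E_tY_k^2\le4T\sigma_k^2,\qquad\big|\mathbb E_tY_k-\mu_k(t)+\tfrac12\big|\le2\sigma_k.\tag{6}$$

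We have $y+\frac12\mathbf 1\in[0,1]^K$, and adding a constant vector does not change slices. Lemmas 4(c) and 1(c), together with $\epsilon_j\ge D_j/\sqrt T$, give
$$w_{j,k}(y,\epsilon_j)\,\sigma_k\le(\sqrt{5K}+1)\epsilon_j\le3\sqrt K\epsilon_j .$$
By Lemmas 1(b) and 4(b), it follows that
$$\sigma_k|v_k-x_k|\le3\sqrt K\,\epsilon_j\,(K+g(v))\qquad\text{for all }v\in P_j.\tag{7}$$

*Step 2: The drift.* Define $\Psi(y)\triangleq F(y/\epsilon_j)-\langle y/\epsilon_j,z\rangle$ and
$$\xi\triangleq\frac{y'-y}{\epsilon_j}=-\frac\kappa T\theta+\frac{\eta}{T\epsilon_j}Y .$$
Then
$$\Psi(y')-\Psi(y)=\langle\xi,x-z\rangle+\log\mathbb E_Xe^{\langle\xi,X-x\rangle}.\tag{8}$$
Note that $\kappa=6K^{3/2}\eta$ and $\langle\theta,x-z\rangle=g(z)-g(x)$. By (6) and (7),
$$\mathbb E_t\langle\xi,x-z\rangle\le\frac{\eta\langle\mu(t),x-z\rangle}{T\epsilon_j}-\frac\kappa T\big(g(z)-g(x)\big)+\frac\kappa T\big(K+g(z)\big).$$
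The terms in $g(z)$ cancel, and the last two summands total at most $2\kappa K/T=1/(3T)$.

For the logarithm in (8), inequality (7) gives $|\langle\xi,X-x\rangle|\le\rho\,(K+g(X))$, where
$$\rho\triangleq\frac\kappa T\Big(1+\frac1{2K}\sum_k\frac{|Y_k|}{\sigma_k}\Big).$$
By (6), $\rho\le1/(4K)$ and $\mathbb E_t\rho^2\le4\kappa^2/T$. Every centered variable $H$ satisfies $\log\mathbb Ee^H\le\mathbb E[H^2e^{|H|}]$. The logarithm is therefore at most
$$\rho^2\,\mathbb E_X\big[(K+g(X))^2e^{(K+g(X))/(4K)}\big]\le C\rho^2K^2\,\mathbb E_Xe^{g(X)/(2K)}\le2C\rho^2K^2,$$
by Lemma 4(b). Combining these estimates,
$$\mathbb E_t\Psi(y')-\Psi(y)\le\frac{\eta\langle\mu(t),x_j(t)-z\rangle}{T\epsilon_j}+\frac CT.\tag{9}$$

*Step 3: Resets.* Since $\sigma_k\le2$, (6) gives $\|y'\|_\infty\le1$ and $\|\mathbb E_tY\|_2^2\le21K$. The vector $\mathbb E_ty'$ is a convex combination of $y$ and $(\eta/\kappa)\mathbb E_tY$, with weight $\kappa/T$ on the latter. Hence
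$$\mathbb E_t\|y'\|_2^2\le\|y\|_2^2+\frac{21K\eta^2}{\kappa T}+\frac{16K\eta^2}T\le\|y\|_2^2+\frac1{4T}.$$
Each reset lowers the squared norm by at least $1/4$. So the expected number of resets is at most one.

We have $\Psi(0)=0$. By Lemma 4(a), $\Psi\ge-B$ on $[-1,1]^K$, where $B=1+K\log(1+2/\epsilon_j)$. The increments $\Psi(y')-\Psi(y)$ telescope between resets, so their expected sum is at least $-2B$. Summing (9) over at most $T$ slots gives
$$\sum_t\mathbb E\langle\mu(t),z-x_j(t)\rangle\le\frac{T\epsilon_j}\eta(C+2B)\le CK^{7/2}\log(2+2/\epsilon_j)\,T\epsilon_j.\tag{10}$$

*Step 4: Delay.* By Lemma 1(c), $\epsilon'=\epsilon\sqrt{T/T'}$ is balanced for the horizon $T'$. Also $\epsilon'_j\ge D_j/\sqrt{T'}$ and $\epsilon'_j\ge1/T$. Each copy receives its reports before it acts again, so (10) applies to it. There are $\min\{\tau,T\}$ active copies, and $\min\{\tau,T\}\sqrt{TT'}\le T\sqrt{2\tau}$. Summing over the copies proves the theorem. ∎

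### E. Proof of Corollary 1

For $\mathcal B_0$ we have $d=\frac1M\sum_m\delta_m$ on $\mathcal D$. Hence, for every $m$,
$$\tfrac1M\min\{1,n_m^{-1/2}\}\le\omega(n)\le(\min_in_i)^{-1/2}.$$
If all budgets are at least $1/T$, Lemma 1(a) gives $Tu_{m,k}\ge\gamma$. Therefore
$$\Gamma(\epsilon)\le T\ \Longrightarrow\ \epsilon\text{ is balanced}\ \Longrightarrow\ \Gamma(\epsilon)\le M^2T/\gamma.\tag{11}$$
By Lemma 1(a), $\Gamma$ is nonincreasing in each budget. That lemma and the identity $S_m(\mu,sh)=S_m(\mu/s,h)$ also give
$$s^{-3}\Gamma(\epsilon)\le\Gamma(s\epsilon)\le s^{-2}\Gamma(\epsilon)\qquad(s\ge1).\tag{12}$$
Necessity follows from Theorem 1, (11) and (12).

Conversely, suppose that $\Gamma(R/T)=O(T)$. For a large constant $s$, the budget $\epsilon=sR/T$ has $\Gamma(\epsilon)\le T$ and is balanced. Taking $\mu=0$ in (3) shows that $\epsilon_j\ge D_j/\sqrt T$. Theorems 2 and 3 now apply with $\tau=O(\log T)$. The additive term in Theorem 2 is $o(\sqrt T)$ and is absorbed. ∎

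### F. Proof of Theorem 4

Here constants depend on the polytopes. By Corollary 1, it suffices to show that, for $\epsilon\in(0,1]^M$,
$$\Gamma(\epsilon)=\Theta\Big(\max\Big\{\max_j\epsilon_j^{-2},\ \max_{m\to j}\epsilon_j^{-2}\epsilon_m^{-1}\Big\}\Big).$$

*Lower bound.* The choice $\mu=0$ gives the terms $\epsilon_j^{-2}$. If $m\to j$, take a witness $(\mu,k)$, shifted and rescaled so that $\mu\in[0,1]^K$. Every vertex of $P_m$ that uses $k$ has a positive gap. Hence $u_{m,k}(\mu,\epsilon_m)\le C\epsilon_m$, while $w_{j,k}(\mu,\epsilon_j)\ge w_{j,k}(\mu,0)>0$.

*Upper bound.* For pairs with $m\to j$, use $w_{j,k}\le1$ and $u_{m,k}\ge\gamma\epsilon_m$. For every other pair we prove
$$w_{j,k}(\mu,h)\le C\,u_{m,k}(\mu,h)\qquad\text{for all }\mu\text{ and }h>0.\tag{13}$$
This suffices. Indeed, with $h=\min\{\epsilon_m,\epsilon_j\}$, Lemma 1(a) bounds the ratio in (3) by $w_{j,k}(\mu,h)^2/(h^2u_{m,k}(\mu,h))\le C/h^2$.

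Fix vertices $v^m$ of $P_m$ and $v^j$ of $P_j$. The vectors $\mu$ for which both are optimal form a polyhedral cone, with finitely many generators $r_l$. Finitely many such cones cover $\mathbb R^K$, so it is enough to treat one. On it, all gaps are nonnegative linear functions of $\mu=\sum_lc_lr_l$, where $c_l\ge0$.

Let $v$ be a vertex of $P_j$ with $v_k\ne v^j_k$. Put $I=\{l:g_j(r_l,v)=0\}$ and $\mu'=\sum_{l\in I}c_lr_l$. Both $v$ and $v^j$ are optimal for $\mu'$, so $w_{j,k}(\mu',0)>0$. Since $m$ does not starve $j$, some vertex $v'$ of $P_m$ is optimal for $\mu'$ and has $v'_k>0$. Then
$$g_m(\mu,v')=\sum_{l\notin I}c_l\,g_m(r_l,v')\le C\sum_{l\notin I}c_l\,g_j(r_l,v)=C\,g_j(\mu,v).$$
Mixing $v'$ with $v^m$ shows that $\min\{1,h/g_j(\mu,v)\}\le C\,u_{m,k}(\mu,h)$.

Write any $x\in S_j(\mu,h)$ as a mixture of vertices. The weight of $v$ is at most $\min\{1,h/g_j(\mu,v)\}$. Summing over the vertices with $v_k\neq v^j_k$ gives $|x_k-v^j_k|\le C\,u_{m,k}(\mu,h)$, which proves (13). ∎

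### G. Proof of Theorem 5

A set of the form (1) with positive diameter equals $c+s\Delta$ for some $s>0$. At $h=0$, its demand is positive only for sensors that maximize $\mu$, and its supply is positive for all such sensors. So no server starves another in a system of these sets.

Conversely, suppose that server 1 does not starve $j$. Let $\mathcal O_i$ be the open convex cone on which sensor $i$ is strictly best. For $\mu\in\mathcal O_i$ and $k\ne i$, we have $u_{1,k}(\mu,0)=0$, and hence $w_{j,k}(\mu,0)=0$. Since coordinates sum to one, $P_j$ has a unique maximizer at every $\mu\in\mathcal O_i$. This maximizer is locally constant, so it is a single vertex $v^i$ throughout $\mathcal O_i$.

The vertex $v^i$ remains optimal on the closure of $\mathcal O_i$, and these closures cover $\mathbb R^K$. Therefore $P_j=\operatorname{conv}\{v^1,\dots,v^K\}$.

At $\mu=\mathbf e_i+\mathbf e_l$, both $v^i$ and $v^l$ are optimal, and server 1 supplies no $k\notin\{i,l\}$. Thus $v^i_k=v^l_k$ for every such $k$. So $c_k\triangleq v^i_k$ does not depend on the choice of $i\ne k$, and $v^i=c+s\mathbf e_i$ with $s=1-\sum_kc_k$. Optimality of $v^i$ at $\mathbf e_i$ gives $s\ge0$. Hence $P_j$ has the form (1), and Theorem 4 completes the proof. ∎

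### H. Proof of Theorem 6

The function $h\mapsto\Gamma(h\mathbf 1)$ is positive and finite on $(0,1]$. It is semialgebraic by the Tarski–Seidenberg theorem. Every positive semialgebraic function of one variable is asymptotic to $ch^{-q}$ as $h\downarrow0$, for some $c>0$ and rational $q$ (see [21]). By (12), $2\le q\le3$. Corollary 1 gives $R^*(T)=\Theta(T^{1-1/q})$.

The value $q=3$ occurs with $M=2$ and $K=3$ by Theorem 5. For rational $p\ge2$, take $P_1=\Delta$ and the semialgebraic set
$$P_2=\Big\{\tfrac13\mathbf 1+\tfrac{z_1}{12}(2,-1,-1)+\tfrac{z_2}{12}(0,1,-1):\ |z_1|^p+|z_2|^p\le1\Big\}.$$
All coordinates on $P_2$ are at least $1/6$, and $w_{1,k}\le u_{1,k}$. So every pair other than $(m,j)=(1,2)$ contributes $O(h^{-2})$ to (3).

Clarkson's inequality states that $\|\frac{z+z'}2\|_p^p+\|\frac{z-z'}2\|_p^p\le1$ on the unit $\ell_p$ ball. A slice of that ball of relative depth $s$ therefore has diameter $O(s^{1/p})$. Put $s=\min\{1,h/\operatorname{osc}(\mu)\}\ge h$. Then $w_{2,k}(\mu,h)=O(s^{1/p})$ and $u_{1,k}(\mu,h)\ge\gamma s$. Hence $\Gamma(h\mathbf 1)=O(h^{2/p-3})$.

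At $\mu=(1,0,0)$ and $h\le1/6$, we have $u_{1,2}(\mu,h)=h$. The slice of $P_2$ contains the points with $z_1=1-6h$ and $|z_2|\le(6h)^{1/p}$, so $w_{2,2}(\mu,h)=\Omega(h^{1/p})$. Thus $q=3-2/p$, which ranges over all rationals in $[2,3)$. ∎
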